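\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}{p^{\star}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CM}{\mathsf{CM}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\smCE}{\mathsf{smCE}}
\newcommand{\SSCE}{\mathsf{SSCE}}
\newcommand{\Brier}{\mathsf{Brier}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tVar}{\widetilde{\Var}}
\newcommand{\ind}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\neu}[1]{\langle #1\rangle}

\title{Truthfulness against Adaptive Adversaries:\\ Optimality of the Discounted Brier Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

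\begin{document}
\maketitle

\begin{abstract}
A forecaster whose predictions affect later outcomes can profit from lying now to make the future easier to predict. We determine how much of this lying can be prevented by the choice of penalty. The \emph{distortion} of a measure is the largest root-mean-square gap between predictions and true probabilities among forecasters whose expected penalty is within a tolerance $\beta$ of optimal. Suppose that a unit change in a prediction moves the true probability $k$ steps later by at most $L\rho^{k-1}$, and that $\beta=\lambda^{T+o(T)}$ over a horizon $T\to\infty$, where $0.9<\rho\lambda<1$. We prove that the smallest distortion of \emph{any} function from transcripts to $[0,T]$ is
\[
(1+o(1))\cdot\frac{L\lambda}{2(1-\rho\lambda)}\qquad\text{as }L\to0,
\]
and that the Brier score discounted at rate $\lambda$ attains it. Thus nothing improves on the ordinary Brier score, even in the leading constant, unless the forecaster responds to exponentially small incentives.

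We also characterize the rates of decay of influence that permit vanishing distortion, and show that only $O(\log(T/\beta))$ honest predictions can be guaranteed against unrestricted adversaries. Finally, we answer a question of Haghtalab, Qiao, Yang and Zhao: their Subsampled Smooth Calibration Error stays truthful up to a constant factor against adaptive adversaries whose total influence is bounded by a constant below $1$. This threshold is sharp.
\end{abstract}

\section{Introduction}\label{sec:intro}
Forecasts are published so that people can act on them, and those actions change what happens next. A traffic forecast changes tomorrow's routes, and a risk assessment changes who applies for the next loan. A forecaster who is evaluated over many steps can therefore improve its evaluation in two ways. It can describe the world accurately, or it can steer the world towards situations in which it scores well.

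Haghtalab, Qiao, Yang and Zhao~\cite{HQYZ24} asked which calibration measures reward a forecaster for reporting the true conditional probabilities. They showed that the standard measures do not, and that their Subsampled Smooth Calibration Error (SSCE) does, up to a constant factor. This guarantee and its later refinements~\cite{QZ25,HHW25,GHH26} assume that the outcomes do not react to the predictions. For adaptive adversaries, \cite{HQYZ24} gave a counterexample in which the adversary obtains a single lie by threatening to make all later outcomes noisy. They asked for reasonable restrictions on the adversary that avoid it.

One lie in $T$ steps does little harm, so this example leaves a more basic issue open. The designer of a measure has great freedom. The penalty may be a nonlinear function of the whole transcript, and it may test for manipulation and change the stakes in response. \emph{When the world reacts to predictions, how close to the truth can a measure keep the forecaster, and which measure does so best?}

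We call any function from transcripts to $[0,T]$ a measure. Its \emph{distortion} at tolerance $\beta$ is the largest root-mean-square lie told by a forecaster whose expected penalty is within $\beta$ of optimal. An adversary has \emph{influence profile} $(L_k)_{k\ge1}$ if a unit change in a prediction moves the true probability $k$ steps later by at most $L_k$ on average. Section~\ref{sec:prelim} gives the formal definitions. Our answer has three parts, and Table~\ref{tab:summary} summarizes the first two.

\paragraph{Part I: The discounted Brier score is optimal among all measures.}
Consider influence that decays geometrically, as it does in a mixing Markov chain. For $L>0$ and $\rho,\lambda\in(0,1]$ with $\rho\lambda<1$, let
\[
\kappa(\lambda):=\frac{L\lambda}{2(1-\rho\lambda)}.
\]

\begin{theorem}[Main Theorem]\label{thm:main}
There are universal constants $c,C>0$ such that the following holds for all $T\ge2$, $\beta\in(0,1]$ and profiles $L_k=L\rho^{k-1}$.
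\begin{enumerate}
\item[(a)] For every $\lambda\in(0,1]$ with $\rho\lambda<1$, the discounted Brier score $\sum_t\lambda^t(x_t-p_t)^2$ has distortion at most $\kappa(\lambda)+\sqrt{\beta/(T\lambda^T)}$ against every adversary with this profile.
\item[(b)] Let $\lambda=(\beta/T^2)^{1/T}$ and $\kappa=\kappa(\lambda)$, and suppose that $\rho\lambda\ge0.9$. There is a single adversary with this profile against which every measure has distortion at least
\[
\max\left\{(1-C\sqrt\kappa)\,\kappa,\ c\min\{\kappa,1\}\right\}.
\]
\end{enumerate}
\end{theorem}

To compare the two parts, fix $L,\rho,\lambda$ with $0.9<\rho\lambda<1$, let $\beta=\lambda^{T+o(T)}$, and use the discount $\beta^{1/T}$ in~(a). As $T\to\infty$, the optimal distortion lies between $(1-C\sqrt{\kappa})\kappa-o(1)$ and $\kappa+o(1)$, where $\kappa=\kappa(\lambda)$.

Every tolerance $\beta=e^{-o(T)}$ corresponds to $\lambda=1$. For all such tolerances and small $L$, the ordinary Brier score~\cite{Bri50} is optimal up to lower-order terms. To beat it by a constant factor, one needs a forecaster who responds to exponentially small incentives. The best use of such a forecaster is to make it myopic by discounting.

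The adversary in (b) does not depend on the measure, so the bound holds even if the designer knows the adversary's strategy exactly. It also covers randomized measures, which can be replaced by their expectations.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Influence at lag $k$ & Best distortion of any measure & Theorem\\ \hline
Superexponential decay & $o(1)$ & \ref{thm:dichotomy}\\ \hline
$L\rho^{k-1}$, any fixed $L,\rho>0$ & $\Omega(1)$ & \ref{thm:dichotomy}\\ \hline
$L\rho^{k-1}$, $0.9<\rho<1$ & $(1+o(1))\frac{L}{2(1-\rho)}$ as $L\to0$ & \ref{thm:main}\\ \hline
$L$ (no decay) & $\Theta(\min\{1,LT/\log T\})+O(T^{-1/2})$ & \ref{thm:main}\\ \hline
Unrestricted & only $\Theta(\log T)$ honest steps & \ref{thm:log}\\ \hline
\end{tabular}
\caption{What can be guaranteed at tolerance $\beta=1/T$ as $T\to\infty$.}
\label{tab:summary}
\end{table}

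\paragraph{Part II: Vanishing distortion requires a world that forgets superexponentially fast.}
We next identify the profiles for which lying can be eliminated in the limit.

\begin{theorem}\label{thm:dichotomy}
Fix a non-increasing profile $(L_k)$. There are measures and tolerances $\beta_T=e^{-o(T)}$ for which the worst-case distortion tends to $0$ as $T\to\infty$ if and only if $\liminf_k L_k^{1/k}=0$.
\end{theorem}

Thus bounded memory can be handled, but geometric decay cannot, however weak the influence and however fast the decay. With no restriction on the adversary, the single lie in the example of~\cite{HQYZ24} becomes a lie at almost every step. Call a step \emph{honest} if the prediction differs from the true probability by less than $1/4$.

\begin{theorem}\label{thm:log}
For every measure and every $\beta\in(0,1]$, there are an adversary and a forecaster within $\beta$ of optimal whose expected number of honest steps is at most $3\log_2(4T/\beta)$. Conversely, some measure guarantees at least $\frac12\min\{T,\lfloor\log_{100}(T/(50\beta))\rfloor\}$ honest steps in expectation.
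\end{theorem}

\paragraph{Part III: The SSCE is truthful whenever the total influence is below one.}
Finally, we return to truthfulness in the sense of~\cite{HQYZ24}, which compares the penalty of the truthful forecaster with the optimal penalty. The \emph{total influence} of a profile is $\sum_kL_k$.

\begin{theorem}\label{thm:ssce}
For every $\Lambda<1$, the SSCE is $(192/(1-\Lambda),0)$-truthful against adversaries with total influence at most $\Lambda$. At $\Lambda=1$, the optimal SSCE can be $O(1)$ while the truthful forecaster incurs $\Omega(\sqrt T)$.
\end{theorem}

Proper scoring rules are perfectly truthful at $\Lambda=0$. In contrast to the SSCE, the bounded strictly proper ones that vanish on perfect predictions lose every constant-factor guarantee as soon as $\Lambda>0$ (Appendix~\ref{app:proper}). We also give a complete and sound calibration measure whose distortion is within a factor of $2+o(1)$ of the optimum in Theorem~\ref{thm:main} for $\lambda=1$ and $L\to0$ (Proposition~\ref{prop:sound}).

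\subsection{Related Work}
\paragraph{Truthful calibration measures.}
Following~\cite{HQYZ24}, Qiao and Zhao~\cite{QZ25} studied truthfulness together with decision-theoretic guarantees. As in their smoothed model, our adversary may draw the true probability at random and show it to the forecaster. Hartline, Hu and Wu~\cite{HHW25} gave a perfectly truthful measure in the batch setting. Gokul, Hartline, Hu, Ullman and Wu~\cite{GHH26} showed that exact truthfulness is incompatible with completeness and soundness in the sequential setting. They obtained $(1+o(1))$-truthfulness by adding a small squared loss to a thresholded calibration error, and Proposition~\ref{prop:sound} follows this recipe. In all of these truthfulness guarantees, predictions do not affect outcomes.

\paragraph{Performative prediction.}
Our influence profile is a lagged version of the sensitivity parameter of Perdomo et al.~\cite{PZMH20}; see~\cite{BHK22} for a model with state. The closest work is by Oesterheld, Treutlein, Cooper and Hudson~\cite{OTCH23}, who study one prediction that affects its own outcome in an $L$-Lipschitz way. They bound the lie under the quadratic score by $O(L)$, and our Lemma~\ref{lem:brier} is a sequential counterpart of that bound. They prove an $\Omega(L)$ lower bound for three outcomes. For two outcomes they show that the lie can be made arbitrarily small, but only with stakes that vary exponentially across probabilities. We find a related exponential cost across \emph{time}, establish it for arbitrary history-dependent penalties, and determine the resulting trade-off with its leading constant. Other approaches change the game, for instance by eliciting conditional forecasts~\cite{BZM25} or adding a competing forecaster~\cite{Hud25}.

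\paragraph{Myopia and dynamic incentives.}
Myopic objectives have been proposed as a safeguard against learning systems that manipulate their environment~\cite{KML20,FVL25}, and discounting has been used against bluffing in prediction markets~\cite{DS08}. Theorem~\ref{thm:main} gives a setting in which discounting cannot be improved upon. Our lower bounds adapt three classical ideas: punishment by the worst continuation~\cite{Abr88}, summing incentive constraints along cycles~\cite{Roc87}, and the dynamic envelope formula for information rents~\cite{PST14}. We prove the versions that we need.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Sequential prediction.}
Let $\xi_1,u_1,\xi_2,u_2,\ldots$ be independent, where $\xi_t$ is a \emph{signal} and $u_t$ is uniform on $[0,1]$. An adversary $\D$ specifies the laws of the signals and functions $g_1,\ldots,g_T$. At step $t$, the true probability is
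\[
\ps_t=g_t(\xi_{1:t},u_{1:t-1},p_{1:t-1}).
\]
The forecaster knows $\D$ and predicts $p_t\in[0,1]$ as a function of $(\xi_{1:t},u_{1:t-1})$. The outcome is $x_t=\ind{u_t<\ps_t}$. The \emph{truthful forecaster} predicts $p_t=\ps_t$, and in general we call $d_t:=p_t-\ps_t$ the \emph{lie}.

The signals model the forecaster's side information. The model includes every rule for drawing $x_t$ from $(x_{1:t-1},p_{1:t-1})$, and the variables $u_t$ let us run two forecasters on the same randomness. Predictability and stopping times refer to the filtration $\mathbb F_t=\sigma(\xi_{1:t+1},u_{1:t})$. We write $\E_{x\sim q}$ for the expectation over a bit with mean $q$. Measures are Borel, and strategies are universally measurable.

\paragraph{Calibration measures.}
A measure is a function $\CM:\{0,1\}^T\times[0,1]^T\to[0,T]$ of the transcript $(x,p)$. It does not see the signals. The Brier score is $\Brier(x,p)=\sum_t(x_t-p_t)^2$. The smooth calibration error~\cite{KF08} is $\smCE(x,p)=\sup_f\sum_tf(p_t)(x_t-p_t)$, where $f$ ranges over $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$. The SSCE~\cite{HQYZ24} is the expected $\smCE$ of the transcript restricted to a uniformly random subset of the steps.

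As in~\cite{HQYZ24}, a measure is \emph{complete} if it vanishes when $p=x$ and has expectation $o(T)$ for the correct constant prediction on i.i.d.\ bits. It is \emph{sound} if it is $\Omega(T)$ when $p=\vec1-x$ and has expectation $\Omega(T)$ for every incorrect constant prediction on i.i.d.\ bits.

\paragraph{Truthfulness and distortion.}
Let $\OPT$ be the infimum of $\E[\CM(x,p)]$ over forecasters, for given $\CM$ and $\D$. Private randomness does not change this infimum. A measure is \emph{$(\alpha,\beta)$-truthful} against a class of adversaries if the expected penalty of the truthful forecaster is at most $\alpha\OPT+\beta$ against each of them. This says that honesty is a good strategy. Distortion asks whether all good strategies are honest.

\begin{definition}[Distortion]
A forecaster is \emph{$\beta$-optimal} if its expected penalty is at most $\OPT+\beta$. The distortion of $\CM$ against $\D$ at tolerance $\beta\in(0,1]$ is the supremum of $\big(\frac1T\sum_t\E[d_t^2]\big)^{1/2}$ over all $\beta$-optimal forecasters.
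\end{definition}

The tolerance is the smallest incentive to which the forecaster reliably responds. It may represent optimization error or a small private interest in the predictions. At $\beta=0$ the problem would be degenerate, since sufficiently steep discounting would make the distortion arbitrarily small.

\paragraph{Influence.}
We measure how strongly the adversary reacts by comparing two runs.

\begin{definition}[Influence profile]\label{def:influence}
An adversary has influence profile $(L_k)_{k\ge1}$ if, for any two forecasters $p$ and $\tilde p$ run on the same $(\xi,u)$, the resulting true probabilities satisfy
\[
\E|\ps_t-\tilde p^\star_t|\le\sum_{k=1}^{t-1}L_k\,\E|p_{t-k}-\tilde p_{t-k}|\qquad\text{for all }t.
\]
\end{definition}

Every fixed distribution over $\{0,1\}^T$ has the zero profile. The Markov chain $\ps_t=b+\rho x_{t-1}+Lp_{t-1}$ has profile $L\rho^{k-1}$.

\section{Technical Overview}\label{sec:overview}
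This section is informal. The proofs are in Sections~\ref{sec:warmup} through~\ref{sec:ssce}.

\paragraph{Where the formula comes from.}
Under a Brier score with weights $w_t$, a lie of size $d$ at step $t$ costs $w_td^2$. It can lower the weighted variance of the later outcomes by $Rd$, where $R=\sum_kL_kw_{t+k}$. The best lie is therefore $R/(2w_t)$, which is essentially $\kappa(\lambda)$ for $w_t=\lambda^t$. The stakes that keep the forecaster honest later are also its reward for lying now.

\paragraph{Stakes for an arbitrary measure.}
A general measure has no weights, so we extract a substitute from the forecaster's dynamic program. The optimal continuation penalty is concave in $\ps_t$. Hence the forecaster gains, at some rate $G_t\ge0$, when the law of $\ps_t$ is spread towards $0$ and $1$. For a weighted Brier score, $G_t\approx w_t$.

Our adversary privately asks for a small slant in a random direction, and it rewards compliance by spreading out the later probabilities. Every measure values this reward, at a rate of about $R_{t+1}=\sum_kL_k\E[G_{t+k}]$. We combine incentive constraints to show that the forecaster can resist the request only if $G_t$ is large compared with $R_{t+1}$. As a result, $\ln R_t$ drifts down faster than $\ln(1/\lambda)$ per step whenever the lies are smaller than $\kappa(\lambda)$. Its total decrease is at most $\ln(T^2/\beta)$.

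\paragraph{Obtaining the sharp constant.}
The measure need not be continuous, and $R_{t+1}$ may depend arbitrarily on $p_t$ and $x_t$, so first-order conditions are unavailable. Instead, we let each type of forecaster be imitated by two nearby types, one on each side. We choose the two so that the unknown dependence on $x_t$ cancels and the sum over types telescopes to $G_t$. The resulting inequality is linear in $R_{t+1}$ and is asymptotically tight for the Brier score.

\section{Warmup: Unrestricted Adversaries}\label{sec:warmup}
Against unrestricted adversaries, the logarithmic potential takes a simple form. The adversary maintains a threat, and every honest step uses up a constant fraction of it.

\begin{proof}[Proof of Theorem~\ref{thm:log}]
For a complete transcript $h$, let $U(h)=\CM(h)$. For a partial transcript, let
\[
\Phi_h(q)=\inf_p\E_{x\sim q}[U(h,p,x)],\qquad U(h)=\max_{q\in\{0,1/2,1\}}\Phi_h(q).
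\]
By always choosing a maximizing $q$, the adversary can \emph{punish} the forecaster: the expected penalty starting from $h$ is then at least $U(h)$.

A \emph{plan} draws a pair $(q,p)$ at each step, using that step's signal. The adversary sets $\ps_t=q$ and requests the prediction $p$. After the first refusal it punishes. A plan is \emph{stable} if, at every reachable transcript $h$ and for every pair $(q,p)$ drawn there, the conditional expected penalty of always complying is at most $\Phi_h(q)+\beta$. A first refusal at that point leads to an expected penalty of at least $\Phi_h(q)$. Hence complying with a stable plan is $\beta$-optimal.

Let $\zeta=\beta/(2T)$ and $\beta_j=\beta/2+j\zeta\le\beta$ for $j\le T$. Consider a plan that starts at $h$ with $j$ steps remaining. Let $V$ be its expected penalty and $n$ its expected number of honest steps, and call $S=U(h)+\beta_j-V$ its \emph{slack}. We show by induction on $j$ that every $h$ has a stable plan with
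\begin{equation}\label{eq:slack}
S\ge(\beta/2)\cdot2^{n/3}.
\end{equation}
Since $S\le2T$, this gives the first claim. The case $j=0$ is immediate.

For $j\ge1$, let $p$ attain $\Phi_h(1/2)$ up to $\zeta$. Some bit $b$ satisfies $U(h,p,b)\le U(h)+\zeta$. Let $p'$ attain $\Phi_h(b)$ up to $\zeta$, and set $g=U(h)-\Phi_h(b)$. Let $(S_0,n_0)$, $(S_1,n_1)$ and $(S',n')$ describe the inductive plans at $(h,p,0)$, $(h,p,1)$ and $(h,p',b)$. Consider three moves, each followed by these plans.
\begin{itemize}
\item The move $(1/2,p)$ has $V\le\Phi_h(1/2)+\beta_j-(S_0+S_1)/2$. It is stable, with slack at least $(S_0+S_1)/2$.
\item The move $(b,p')$ has $V\le\Phi_h(b)+\beta_j-S'$. It is stable, with slack at least $g+S'$.
\item The move $(b,p)$ has $V\le U(h)+\beta_j-S_b$. It has slack at least $S_b$, and it is stable if $g\le S_b$.
\end{itemize}
If $|p-1/2|\ge1/4$, the first move is not honest, and it satisfies~\eqref{eq:slack} by the AM--GM inequality. Otherwise $|p-b|>1/4$, so the third move is not honest, and it suffices when $g\le S_b$. In the remaining case $g>S_b$, we draw the first move with probability $2/3$ and the second with probability $1/3$. Then $n\le1+(n_0+n_1+n')/3$, while
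\[
S\ge\frac{2S_b+S_{1-b}+S'}{3}\ge(2S_0S_1S')^{1/3}\ge(\beta/2)\cdot2^{n/3}.
\]

For the converse, use the Brier score with weights $w_t=T\cdot100^{-t}$. Switching to the truth from step $t$ onwards saves $w_t\E[d_t^2]$ at that step and loses at most $w_t/99$ afterwards. A $\beta$-optimal forecaster therefore has $\E[d_t^2]\le1/99+\beta/w_t$. When $w_t\ge50\beta$ this is at most $1/32$, and step $t$ is honest with probability at least $1/2$.
\end{proof}

\section{Upper Bound the Distortion of Weighted Brier Scores}\label{sec:upper}
\begin{lemma}\label{lem:brier}
Let $w_1,\ldots,w_T\in(0,1]$ and $\kappa_t=\frac1{2w_t}\sum_{k=1}^{T-t}L_kw_{t+k}$. Against every adversary with profile $(L_k)$, the measure $\sum_tw_t(x_t-p_t)^2$ has distortion at most
\[
\Big(\frac1T\sum_t\min\{\kappa_t,1\}^2\Big)^{1/2}+\Big(\frac{\beta}{T\min_tw_t}\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $p$ be $\beta$-optimal, with lies $d_t$, and let $D_t=\E[d_t^2]^{1/2}$. For constants $\alpha_t\in[0,1]$, consider the forecaster that simulates the run of $p$ and predicts $\tilde p_t=p_t-\alpha_td_t\in[0,1]$. The expected squared loss of a prediction $a$ under probability $q$ is
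\[
(a-q)^2+q(1-q)=a^2+q(1-2a),
\]
which is $1$-Lipschitz in $q$. The expected squared loss of $\tilde p$ at step $t$ is therefore at most
\[
(1-\alpha_t)^2D_t^2+\E[\ps_t(1-\ps_t)]+\sum_{k<t}L_k\alpha_{t-k}D_{t-k}.
\]
That of $p$ is $D_t^2+\E[\ps_t(1-\ps_t)]$. Summing with weights $w_t$ and using $\beta$-optimality gives
\[
\sum_tw_t\left[(2\alpha_t-\alpha_t^2)D_t^2-2\alpha_t\kappa_tD_t\right]\le\beta.
\]
Take $\alpha_t=1-\kappa_t/D_t$ if $D_t>\kappa_t$, and $\alpha_t=0$ otherwise. Then $\sum_tw_t(D_t-\kappa_t)_+^2\le\beta$. The lemma follows from $D_t\le\min\{\kappa_t,1\}+(D_t-\kappa_t)_+$ and the triangle inequality in $\ell_2$.
\end{proof}

With $w_t=\lambda^t$ and $L_k=L\rho^{k-1}$ we have $\kappa_t\le\kappa(\lambda)$, which proves Theorem~\ref{thm:main}(a). When influence decays faster, we can discount steeply within blocks and restore the weights between blocks.

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}, the ``if'' part]
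Fix $\eps\in(0,1/2)$, and let $a=\eps/(1+L_1)$ and $b=\lceil\eps^{-2}\rceil$. By assumption, some $m$ has $L_m\le(\eps^2a^b)^m$. Let $n=bm$, so that $L_ma^{-n}\le\eps^2$. Set
\[
w_t=(1-\eps)^ta^{\,t\bmod n},\qquad\beta=(1-\eps)^T.
\]
If $t\bmod n\le n-m$, then all lags $k<m$ stay in the block of $t$, and
\[
2\kappa_t\le\sum_{k<m}L_1a^k+\sum_{k\ge m}L_ma^{-n}(1-\eps)^k\le3\eps.
\]
The other steps form at most an $\eps^2+o(1)$ fraction of the horizon. Also, $\beta/(T\min_tw_t)\le a^{-n}/T\to0$. By Lemma~\ref{lem:brier}, the distortion is at most $2\eps$ for all large $T$. Letting $\eps\to0$ sufficiently slowly with $T$ proves the claim.
\end{proof}

\section{Lower Bound the Distortion of Every Measure}\label{sec:lower}
Sections~\ref{sec:family} and~\ref{sec:value} develop a family of adversaries and a way to analyze any measure against them. We then choose two members of the family, one for Theorem~\ref{thm:main}(b) and one for Theorem~\ref{thm:dichotomy}.

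\subsection{Adversaries That Pay with Predictability}\label{sec:family}
Fix $L>0$, $r\in(0,1)$ and $\eta\in(0,0.01]$ such that
\begin{equation}\label{eq:weak}
L/(1-r)\le3\eta,\qquad\text{and let }\delta:=\eta^2.
\end{equation}
A \emph{type} $\theta$ consists of a probability $q_\theta\in[0,1]$ and a $1$-Lipschitz function $\psi_\theta:[0,1]\to[-3\delta,3\delta]$. The \emph{neutral} type $\neu q$ has probability $q$ and $\psi\equiv0$.

An adversary in our family is specified by finitely many \emph{active} types, with fixed masses that sum to $1-4\eta$. It keeps a state $s_t$, starting from $s_1=0$. At step $t$ it draws a type $\theta_t$ from the distribution $\pi_{s_t}$, where $\pi_s$ gives the active types their fixed masses and
\[
\pi_s(\neu0)=\pi_s(\neu1)=\eta+\frac s{2\eta},\qquad\pi_s(\neu\eta)=\pi_s(\neu{1-\eta})=\eta-\frac s{2\eta}.
\]
It then sets
\[
\ps_t=q_{\theta_t},\qquad s_{t+1}=rs_t+L\psi_{\theta_t}(p_t).
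\]
The state stays in the interval $I=\{s:|s|\le3L\delta/(1-r)\}\subseteq[-9\eta^3,9\eta^3]$. In particular, each of the four neutral types has mass at least $\eta/2$.

The draw is implemented as follows. The signal $\xi_t$ selects either an active type or one of the pairs $\{\neu0,\neu\eta\}$ and $\{\neu1,\neu{1-\eta}\}$, each pair having mass $2\eta$. It also contains a uniform number, and the extreme member of the pair is chosen if this number is below $1/2+s_t/(4\eta^2)$.

\begin{lemma}
Every such adversary has influence profile $Lr^{k-1}$.
\end{lemma}
\begin{proof}
Two runs on the same signals use the same function $\psi$ at each step. Hence $|s_t-\tilde s_t|\le\sum_kLr^{k-1}|p_{t-k}-\tilde p_{t-k}|$. Given the two states, the true probabilities differ with probability $|s_t-\tilde s_t|/\eta$, and in that case they differ by $\eta$.
\end{proof}

\subsection{The Marginal Value of the State}\label{sec:value}
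Fix such an adversary, a measure $\CM$, $T\ge2$ and $\beta\in(0,1]$.

\paragraph{A near-optimal forecaster.}
Given the types, outcomes and predictions so far, the rest of the forecaster's information can be simulated with private randomness. By averaging, some forecaster that depends only on types and outcomes is $(\beta/2)$-optimal. It uses a finite set $P$ of predictions. Let $\beta'=\beta/(12\delta T)$. Among forecasters with predictions in $P$, we take one that minimizes the expectation of
\[
\CM(x,p)-\beta'\sum_t\psi_{\theta_t}(p_t).
\]
The perturbation lies in $[-\beta/4,\beta/4]$, so this forecaster is $\beta$-optimal for $\CM$. We will show that it lies.

We construct it by backward induction over partial transcripts $h$ and states $s\in I$. Let $V_{T+1}(h,s)=\CM(h)$. At $(t,h,s)$, define for every type $\theta$, whether or not it has positive mass,
\[
F(\theta)=\min_{p\in P}\E_{x\sim q_\theta}\left[V_{t+1}\big((h,p,x),\,rs+L\psi_\theta(p)\big)-\beta'\psi_\theta(p)\right],
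\qquad V_t(h,s)=\sum_\theta\pi_s(\theta)F(\theta).
\]
The forecaster predicts a fixed minimizer $p_\theta$. Let $A_\theta(x)$ be the expression in brackets at $p=p_\theta$, and let $a_\theta=A_\theta(1)-A_\theta(0)$. We suppress the dependence of these quantities on $(t,h,s)$.

\paragraph{Stakes and rewards.}
The function $\Phi(q):=F(\neu q)$ is a minimum of affine functions, so it is concave. Therefore
\[
G_t(h,s):=\frac{\Phi(\eta)-\Phi(0)+\Phi(1-\eta)-\Phi(1)}{2\eta}\ge0.
\]
By the definition of $\pi_s$,
\begin{equation}\label{eq:tilt}
\sum_\theta\pi_{s+z}(\theta)F(\theta)=V_t(h,s)-zG_t(h,s).
\end{equation}
Define $W_{T+1}=0$ and
\[
W_t(h,s)=G_t(h,s)+r\,\E[W_{t+1}],\qquad R_t(h,s)=\beta'+LW_t(h,s),
\]
where the expectation is over one step of our forecaster from $(t,h,s)$. The next lemma shows that $W_t$ acts as the marginal value of the state, with a \emph{relative} error that does not depend on the measure.

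\begin{lemma}\label{lem:shift}
Let $e(z)=\exp\big(\frac{|z|}{(1-r)\delta}\big)-1$. Whenever $s,s+z\in I$,
\[
V_t(h,s+z)\le V_t(h,s)+\big(-z+|z|e(z)\big)W_t(h,s).
\]
\end{lemma}
\begin{proof}
We use backward induction, and the case $t=T+1$ is trivial. In state $s+z$, use the predictions $p_\theta$ that are optimal in state $s$. This shifts the next state by $rz$. Write $\overline W_\theta\ge0$ for the expectation of $W_{t+1}$ from $(t,h,s)$ given type $\theta$. The induction hypothesis and~\eqref{eq:tilt} give
\[
V_t(h,s+z)\le V_t(h,s)-zG_t+r\sum_\theta\pi_{s+z}(\theta)\big(-z+|z|e(rz)\big)\overline W_\theta.
\]
Since the four neutral types have mass at least $\eta/2$, we have $|\pi_{s+z}(\theta)/\pi_s(\theta)-1|\le|z|/\delta$. Hence
\[
\frac{\pi_{s+z}(\theta)}{\pi_s(\theta)}\big(-z+|z|e(rz)\big)\le-z+|z|\big[(1+|z|/\delta)(1+e(rz))-1\big]\le-z+|z|e(z).
\]
Finally, $-zG_t\le(-z+|z|e(z))G_t$ because $G_t\ge0$. Adding the terms gives the claim.
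\end{proof}

Let $R_\theta(x)>0$ be the value of $R_{t+1}$ after type $\theta$ predicts $p_\theta$ and the outcome is $x$. Let $\overline R_\theta=\E_{x\sim q_\theta}[R_\theta(x)]$.

\begin{lemma}[Imitation]\label{lem:imitate}
For any types $\theta,\theta'$, let $\Delta=\psi_{\theta'}(p_\theta)-\psi_\theta(p_\theta)$. Then
\[
F(\theta')\le F(\theta)+(q_{\theta'}-q_\theta)a_\theta-(\Delta-20\eta|\Delta|)\,\E_{x\sim q_{\theta'}}[R_\theta(x)].
\]
\end{lemma}
\begin{proof}
Let type $\theta'$ predict $p_\theta$. Compared with type $\theta$, it gains $\beta'\Delta$ from the perturbation, and its next state is shifted by $z=L\Delta$. Since $|\Delta|\le6\delta$, \eqref{eq:weak} gives $e(z)\le\exp(18\eta)-1\le20\eta$. By Lemma~\ref{lem:shift}, its cost given outcome $x$ is at most $A_\theta(x)-(\Delta-20\eta|\Delta|)R_\theta(x)$. Take the expectation over $x\sim q_{\theta'}$.
\end{proof}

\begin{lemma}[Budget]\label{lem:budget}
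Suppose that at every $(t,h,s)$ there are numbers $Z(\theta)$ with $r+LZ(\theta)>0$ and
\[
G_t(h,s)\ge\sum_\theta\pi_s(\theta)Z(\theta)\overline R_\theta.
\]
Let $Z_t$ be the value realized at step $t$ by our forecaster. Then $\sum_{t=1}^T\E[\ln(r+LZ_t)]\le\ln(T^2/\beta)$.
\end{lemma}
\begin{proof}
Conditionally on $(t,h,s)$, we have $R_t\ge LG_t+r\E[R_{t+1}]\ge\E[(r+LZ_t)R_{t+1}]$. By Jensen's inequality,
\[
\ln R_t\ge\E[\ln(r+LZ_t)]+\E[\ln R_{t+1}].
\]
Since $R_{T+1}=\beta'$, the sum in the statement is at most $\ln(R_1/\beta')$. All continuation costs lie in an interval of length $2T$, so $G_t\le2T/\eta$. By~\eqref{eq:weak}, $LW_1\le6T$. Hence $R_1/\beta'\le1+72\delta T^2/\beta\le T^2/\beta$.
\end{proof}

\subsection{The Sharp Lower Bound}\label{sec:sharp}
We now prove Theorem~\ref{thm:main}(b). It suffices to prove the bound $(1-O(\sqrt\kappa))\kappa$ when $\kappa$ is at most a small universal constant $\kappa_0$. For larger $\kappa$, we decrease $L$ until $\kappa=\kappa_0$ to obtain the second bound, and we take $C\ge\kappa_0^{-1/2}$ so that the first is trivial. All constants hidden in $O(\cdot)$ below are universal.

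\paragraph{Parameters.}
Set
\[
r=\rho-\sqrt\kappa\,(1/\lambda-\rho),\qquad\delta=\frac\kappa{1+\sqrt\kappa},\qquad\eta=\sqrt\delta,\qquad\nu=1-r\lambda.
\]
Since $1/\lambda-\rho=L/(2\kappa)$, we have $L/(1-r)\le2\sqrt\kappa\le3\eta$, so~\eqref{eq:weak} holds. Moreover,
\begin{equation}\label{eq:nu}
0<\nu=(1+\sqrt\kappa)(1-\rho\lambda)\le\frac18,\qquad\frac L{2\delta}=\frac\nu\lambda.
\end{equation}
In particular $0<r<\rho$, so the adversary has the required profile.

\paragraph{Types.}
Let $\varphi(y)=\min\{\max\{y,-\delta\},3\delta\}$. For $\sigma\in\{+1,-1\}$, let $(q,\sigma)$ be the type with probability $q$ and $\psi(p)=\varphi(\sigma(p-q))$. This type is rewarded for slanting in direction $\sigma$.

Let $Q$ consist of $n$ equally spaced points from $\eta-2\delta$ to $1-\eta$, where $n$ is large enough that the spacing $\eps$ is at most $\eta\delta$. The active types are:
\begin{itemize}
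\item the $2n$ \emph{ordinary} types $(q,+1)$ and $(q+2\delta,-1)$ for $q\in Q$, each with mass $(1-6\eta)/(2n)$;
\item the two \emph{end} types $\theta_{\mathrm{lo}}=(\eta-2\delta-\eps,+1)$ and $\theta_{\mathrm{hi}}=(1-\eta+2\delta+\eps,-1)$, each with mass $\eta$.
\end{itemize}
Using $\varphi(2\delta-y)=2\delta-\varphi(y)$, define
\begin{equation}\label{eq:chi}
\chi(y):=\frac{\varphi(2\delta-y)-\varphi(y)}{2\delta}+\frac{\varphi(y+\eps)-\varphi(y)}\eps
=1-\frac{\varphi(y)}\delta+\frac{\varphi(y+\eps)-\varphi(y)}\eps\in[-2,3].
\end{equation}
For an ordinary type $\theta=(q,\sigma)$, let $y_\theta=\sigma(p_\theta-q)$ and $\chi_\theta=\chi(y_\theta)$. For all other types, let $\chi_\theta=0$.

\begin{lemma}\label{lem:onestep}
There is a universal constant $C_1$ such that, at every $(t,h,s)$,
\[
G_t\ge\frac1{2\delta}\sum_\theta\pi_s(\theta)\,(\chi_\theta-C_1\eta)\,\overline R_\theta.
\]
\end{lemma}
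\begin{proof}
We let each ordinary type $\theta=(q,\sigma)$ be imitated by
\[
\theta^\sharp=(q+2\sigma\delta,-\sigma)\qquad\text{and}\qquad\theta^\flat=(q-\sigma\eps,\sigma).
\]
The corresponding values of $\Delta$ in Lemma~\ref{lem:imitate} are
\[
\Delta^\sharp=\varphi(2\delta-y_\theta)-\varphi(y_\theta),\qquad\Delta^\flat=\varphi(y_\theta+\eps)-\varphi(y_\theta),
\]
with $|\Delta^\sharp|\le4\delta$ and $|\Delta^\flat|\le\eps$. We have $q\in[\eta/2,1-\eta/2]$, and each imitator has a probability $q'$ within $2\delta$ of $q$. Since $R_\theta>0$, this gives $|\E_{x\sim q'}[R_\theta(x)]-\overline R_\theta|\le4\eta\overline R_\theta$. Lemma~\ref{lem:imitate} now yields
\begin{align*}
F(\theta^\sharp)&\le F(\theta)+2\sigma\delta a_\theta-\big(\Delta^\sharp-O(\eta\delta)\big)\overline R_\theta,\\
F(\theta^\flat)&\le F(\theta)-\sigma\eps a_\theta-\big(\Delta^\flat-O(\eta\eps)\big)\overline R_\theta.
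\end{align*}
Divide these by $2\delta$ and $\eps$ respectively, and add. The slope $a_\theta$ cancels, leaving
\[
(\chi_\theta-O(\eta))\overline R_\theta\le\frac{F(\theta)-F(\theta^\sharp)}{2\delta}+\frac{F(\theta)-F(\theta^\flat)}\eps.
\]
Now sum over the ordinary types. The first fraction sums to zero, because $\theta\mapsto\theta^\sharp$ is an involution on them. The second telescopes along each of the two grids. Therefore
\begin{equation}\label{eq:telescope}
\eps\sum_{\theta\text{ ordinary}}(\chi_\theta-O(\eta))\overline R_\theta\le F(1-\eta,+1)-F(\theta_{\mathrm{lo}})+F(\eta,-1)-F(\theta_{\mathrm{hi}}).
\end{equation}

We compare each term on the right with the neutral type of the same probability. In these comparisons $|\Delta|\le3\delta$. With $\omega=2\delta+\eps$, Lemma~\ref{lem:imitate} gives
\begin{align*}
F(\eta,-1)&\le\Phi(\eta)+4\delta\overline R_{\neu\eta},&\Phi(\eta-\omega)&\le F(\theta_{\mathrm{lo}})+4\delta\overline R_{\theta_{\mathrm{lo}}},\\
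F(1-\eta,+1)&\le\Phi(1-\eta)+4\delta\overline R_{\neu{1-\eta}},&\Phi(1-\eta+\omega)&\le F(\theta_{\mathrm{hi}})+4\delta\overline R_{\theta_{\mathrm{hi}}}.
\end{align*}
Each of the four types in the error terms has mass at least $\eta/2$, so its coefficient $4\delta$ is at most $8\eta$ times its mass. Since $\Phi$ is concave and $\omega\le\eta$,
\[
\Phi(\eta)-\Phi(\eta-\omega)+\Phi(1-\eta)-\Phi(1-\eta+\omega)\le\frac\omega\eta\big[\Phi(\eta)-\Phi(0)+\Phi(1-\eta)-\Phi(1)\big]=2\omega G_t.
\]
So the right side of~\eqref{eq:telescope} is at most $2\omega G_t+8\eta\sum_\theta\pi_s(\theta)\overline R_\theta$. Finally, $\eps=2(1\pm O(\eta))\pi_s(\theta)$ for ordinary $\theta$, and $\omega=2\delta(1+O(\eta))$. As $\chi$ is bounded, both relative errors can be absorbed into $C_1\eta$.
\end{proof}

The following elementary inequality converts $\chi$ into the squared lie. We prove it in Appendix~\ref{app:facts}.

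\begin{fact}\label{fact:log}
If $0<\nu\le1/8$ and $\eps\le\delta/20$, then $\ln\big(1+\nu(\chi(y)-1)\big)\ge\frac\nu2(1-y^2/\delta^2)$ for all $y\in\mathbb R$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Apply Lemma~\ref{lem:budget} with $Z(\theta)=(\chi_\theta-C_1\eta)/(2\delta)$. By~\eqref{eq:nu},
\[
\lambda\,(r+LZ(\theta))=1+\nu(\chi_\theta-1-C_1\eta),
\]
which is at least $1/2$ when $\kappa_0$ is small. Since $T\ln(1/\lambda)=\ln(T^2/\beta)$, the lemma gives
\[
\sum_{t=1}^T\E\left[\ln\big(1+\nu(\chi_{\theta_t}-1-C_1\eta)\big)\right]\le0.
\]
Removing the term $C_1\eta$ changes each logarithm by $O(\nu\eta)$. When $\theta_t$ is ordinary, $|y_{\theta_t}|=|d_t|$ and Fact~\ref{fact:log} applies. The other types have total mass $6\eta$, and for them the logarithm is $\ln(1-\nu)\ge-2\nu$. Therefore
\[
\sum_{t=1}^T\frac\nu2\left(1-\frac{\E[d_t^2]}{\delta^2}-O(\eta)\right)\le0.
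\]
The distortion is thus at least $(1-O(\eta))\delta=(1-O(\sqrt\kappa))\kappa$.
\end{proof}

\subsection{Arbitrarily Fast Geometric Decay}
For small $r$, the negative values of $\chi$ would violate the positivity condition in Lemma~\ref{lem:budget}. We avoid them by rewarding lies in both directions.

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}, the ``only if'' part]
Suppose that $\liminf_kL_k^{1/k}>0$. By monotonicity, there are $L>0$ and $r\in(0,1/2]$ with $L_k\ge Lr^{k-1}$ for all $k$. Decreasing $L$, we may assume that $L\le\min\{0.01,r^3/64\}$. Set $\eta=L$ and $\delta=\eta^2$, so that~\eqref{eq:weak} holds.

Choose an even integer $m\in[1/(8\delta),1/(6\delta)]$. The active types are $j=1,\ldots,m$, with equal masses and
\[
q_j=\tfrac13+2\delta j\in[\tfrac13,\tfrac23],\qquad\psi_j(p)=\min\left\{(|p-q_j|-\delta/2)_+,\ \delta\right\}.
\]
Fix $(t,h,s)$, and call type $j$ \emph{accurate} if its prediction is within $\delta/2$ of $q_j$. Split the types into the pairs $\{1,2\},\{3,4\},\ldots$, and call a type \emph{good} if both members of its pair are accurate.

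Let $j$ be accurate. A neutral type that imitates $j$ has $\Delta=0$, so $\Phi(q)\le F(j)+(q-q_j)a_j$ for all $q$. When $j$ imitates $\neu{q_j}$ it has $\Delta\ge0$, so $F(j)\le\Phi(q_j)$. Hence $a_j$ is a supergradient of $\Phi$ at $q_j$. These supergradients are non-increasing in $j$. They lie between $(\Phi(1)-\Phi(1-\eta))/\eta$ and $(\Phi(\eta)-\Phi(0))/\eta$, in an interval of length $2G_t$.

In a good pair $\{j,j+1\}$, each member has $\Delta=\delta$ when it imitates the other. Since $(1-20\eta)(1-6\delta)\ge1/2$, Lemma~\ref{lem:imitate} gives
\[
F(j+1)\le F(j)+2\delta a_j-\tfrac\delta2\overline R_j,\qquad F(j)\le F(j+1)-2\delta a_{j+1}-\tfrac\delta2\overline R_{j+1}.
\]
Thus $a_j-a_{j+1}\ge(\overline R_j+\overline R_{j+1})/4$. Summing over the good pairs and using $\pi_s(j)\le1/m\le8\delta$,
\[
G_t\ge\frac18\sum_{j\text{ good}}\overline R_j\ge\frac1{64\delta}\sum_{j\text{ good}}\pi_s(j)\overline R_j.
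\]
Apply Lemma~\ref{lem:budget} with $Z(\theta)=\ind{\theta\text{ good}}/(64\delta)$. On good steps $r+LZ_t\ge1/(64\eta)\ge r^{-2}$, and on all other steps $r+LZ_t=r$. Therefore
\[
\ln(1/r)\sum_t\big(3\Pr[\theta_t\text{ good}]-1\big)\le\ln(T^2/\beta_T)=o(T).
\]
For large $T$, the expected fraction of good steps is then at most $1/2$. At least half of the remaining active mass consists of inaccurate types. So $|d_t|>\delta/2$ on at least a $1/4-2\eta$ fraction of the steps in expectation. The distortion is at least $\delta/5$, which does not depend on $T$.
\end{proof}

\section{SSCE Is Truthful below Unit Influence}\label{sec:ssce}
Throughout this section, the adversary has total influence at most $\Lambda<1$ unless stated otherwise. We run an arbitrary forecaster $p$ and the truthful forecaster $\tilde p$ on the same randomness, and write
\[
\Var_t=\sum_{i\le t}\ps_i(1-\ps_i),\qquad\tVar_t=\sum_{i\le t}\tilde p_i(1-\tilde p_i),\qquad N_t=\sum_{i\le t}|x_i-p_i|.
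\]
As in~\cite{HQYZ24}, let $\gamma(z)=\min\{z,\sqrt z\}$. The first lemma extends their upper bound to our model, and we prove it in Appendix~\ref{app:facts}.

\begin{lemma}\label{lem:truthful}
Against every adversary, the truthful forecaster has $\E[\SSCE]\le8\,\E[\gamma(\tVar_T)]$ and $\E[\smCE^2]\le T$.
\end{lemma}

The adversary responds to the $\ell_1$ size of the lies, while squared loss charges only for their squares. The calibration term in the SSCE closes this gap.

\begin{lemma}\label{lem:l1}
Every transcript satisfies $\gamma(N_T)\le8\,\SSCE(x,p)$.
\end{lemma}
\begin{proof}
Write $S=\SSCE(x,p)$. For $x\in\{0,1\}$ we have the identity $|x-p|=2(x-p)^2+2(p-\frac12)(x-p)$. Hence $N_T\le2\Brier+2\smCE$. Jensen's inequality gives $\smCE\le2S$. Testing with $f\equiv\pm1$ and writing $\sigma_t$ for independent uniform signs,
\[
S\ge\E\Big|\sum_t\frac{1+\sigma_t}2(x_t-p_t)\Big|\ge\frac12\E\Big|\sum_t\sigma_t(x_t-p_t)\Big|\ge\sqrt{\Brier/8}.
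\]
The second step uses symmetry. The third is Khintchine's inequality $\E|\sum_t\sigma_tc_t|\ge\|c\|_2/\sqrt2$~\cite{Sza76}. So $N_T\le16S^2+4S$, and the claim follows because $\gamma$ is increasing and subadditive.
\end{proof}

\begin{lemma}\label{lem:couple}
For every stopping time $\tau\le T$,
\[
\E[\tVar_\tau]\le\E[\Var_\tau]+\frac\Lambda{1-\Lambda}\E\sum_{t\le\tau}|d_t|\le\frac{\E[N_\tau]}{1-\Lambda}.
\]
\end{lemma}
\begin{proof}
Consider the forecaster that predicts $\tilde p_t$ for $t\le\tau$ and $p_t$ afterwards. Its true probability equals $\tilde p_t$ for $t\le\tau$. Comparing it with $p$ in Definition~\ref{def:influence} and summing over $t$,
\[
\E\sum_{t\le\tau}|\tilde p_t-\ps_t|\le\Lambda\,\E\sum_{t\le\tau}|\tilde p_t-p_t|\le\Lambda\,\E\sum_{t\le\tau}\big(|\tilde p_t-\ps_t|+|d_t|\big).
\]
Rearranging gives the first inequality, since $q(1-q)$ is $1$-Lipschitz. The second holds because $\E[|x_t-p_t|\mid\mathbb F_{t-1}]\ge\max\{|d_t|,\ps_t(1-\ps_t)\}$.
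\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ssce}]
We pass from Lemma~\ref{lem:couple} to $\gamma$ by a stopping argument in the style of Lenglart~\cite{Len77}. For $a\ge1$, let $\tau$ be the first time at which $N_t\ge a$, or $T$ if there is none. Then $N_\tau\le2\min\{N_T,a\}$, so
\[
\E\min\{\tVar_T,a\}\le\E[\tVar_\tau]+a\Pr[N_T\ge a]\le\frac3{1-\Lambda}\E\min\{N_T,a\}.
\]
Since $\gamma(z)=\frac12\min\{z,1\}+\frac14\int_1^\infty\min\{z,a\}a^{-3/2}\,da$, it follows that $\E[\gamma(\tVar_T)]\le\frac3{1-\Lambda}\E[\gamma(N_T)]$. Lemmas~\ref{lem:truthful} and~\ref{lem:l1} now give the factor $192/(1-\Lambda)$.

For $\Lambda=1$, take $\ps_1=1/2$ and $\ps_t=p_{t-1}$. The truthful forecaster faces fair coins and incurs $\SSCE\ge\sqrt{\Brier/8}=\Omega(\sqrt T)$. Always predicting $0$ incurs at most $1$.
\end{proof}

The same lemmas show that completeness and soundness cost little in distortion. For a geometric profile, the total influence is $L/(1-\rho)=2\kappa(1)$.

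\begin{proposition}\label{prop:sound}
The measure $\CM=\frac12\big(\Brier/\sqrt T+\smCE^2/T\big)$ is complete and sound. For every $\beta\le1$, its distortion is at most $\Lambda/(1-\Lambda)+2T^{-1/4}$.
\end{proposition}
\begin{proof}
The measure vanishes at $p=x$, and the truthful forecaster incurs $O(\sqrt T)$ by Lemma~\ref{lem:truthful}. Soundness is inherited from $\smCE$ by Jensen's inequality.

Let $p$ be $\beta$-optimal, with root-mean-square lie $D$. Its expected Brier score is $TD^2+\E[\Var_T]$. Comparing its penalty with that of the truthful forecaster, and then applying Lemma~\ref{lem:couple},
\[
TD^2+\E[\Var_T]\le\E[\tVar_T]+3\sqrt T\le\E[\Var_T]+\frac\Lambda{1-\Lambda}TD+3\sqrt T.
\]
Solving for $D$ gives the bound.
\end{proof}

\section{Discussion}\label{sec:discussion}
A measure that rewards a forecaster for revealing information also makes it prefer worlds in which it has more information to reveal. Our results quantify how much this preference distorts predictions. They leave three questions open.

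\paragraph{What is the price of calibration?}
The Brier score is not complete. For complete and sound measures at polynomial tolerance, our bounds place the optimal distortion between $(1-o(1))\kappa(1)$ and $(2+o(1))\kappa(1)$. We do not know whether requiring these two properties increases the leading constant.

\paragraph{Does the formula hold for all decay rates?}
The sharp constant in Theorem~\ref{thm:main} is proved for $\rho\lambda\ge0.9$ and small $\kappa$. For smaller $\rho>0$, Theorem~\ref{thm:dichotomy} shows that the distortion stays positive but does not identify its value. Some condition is needed, since the same theorem gives vanishing distortion at $\rho=0$.

\paragraph{Is side information necessary?}
Our lower bounds use signals that reach the forecaster over time and that the measure does not see. The upper bounds hold with or without such signals. It remains open whether a measure can do better when all of the forecaster's private knowledge is fixed before the first step.

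\appendix

\section{Proper Scoring Rules under Weak Influence}\label{app:proper}
\begin{proposition}
Let $S:\{0,1\}\times[0,1]\to[0,1]$ be a strictly proper scoring rule with $S(0,0)=S(1,1)=0$. For every $\Lambda>0$ and every constant $\alpha$, the measure $\sum_tS(x_t,p_t)$ is not $(\alpha,o(T))$-truthful against adversaries with total influence $\Lambda$.
\end{proposition}
\begin{proof}
Let $H(q)=\min_p\E_{x\sim q}[S(x,p)]$. This function is strictly concave, with $H(0)=0$ and $0<H(q)\le q$ on $(0,1)$. So $H(q)/q$ tends to a limit in $(0,1]$ as $q\to0$. The map $q\mapsto\E_{x\sim q}[S(x,p)]$ is affine, equals $H(p)$ at $q=p$, and is at least $H(2p)$ at $q=2p$. Hence $S(0,p)\le2H(p)-H(2p)=o(p)$.

Fix a small $q>0$. Let $\ps_t=0$ on odd steps and $\ps_t=(q-\Lambda p_{t-1})_+$ on even steps. The truthful forecaster pays $\lfloor T/2\rfloor H(q)$. Predicting $q/\Lambda$ on odd steps and $0$ on even steps costs $\lceil T/2\rceil S(0,q/\Lambda)$. For small enough $q$ we have $H(q)>\alpha S(0,q/\Lambda)$, and the truthful penalty then exceeds $\alpha\OPT$ by $\Omega(T)$.
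\end{proof}

The lies in this example are small, so it is consistent with the low distortion of the Brier score.

\section{Auxiliary Proofs}\label{app:facts}
\begin{proof}[Proof of Fact~\ref{fact:log}]
Let $v=y/\delta$. The last fraction in~\eqref{eq:chi} lies in $[0,1]$, and it equals $1$ for $v\in[-1,2.95]$.

If $v<-1$, then $\chi(y)\ge2$. The left side of the claim is positive and the right side is negative.

If $-1\le v\le2.95$, then $\chi(y)-1=z$, where $z=1-v\in[-2,2]$. Since $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$,
\[
\ln(1+\nu z)\ge\nu z-\nu^2z^2\ge\nu(z-z^2/2)=\frac\nu2(1-v^2).
\]

If $v>2.95$, then $\chi(y)\ge-2$. By concavity in $\nu$, we have $\ln(1-3\nu)\ge8\nu\ln(5/8)>-3.8\nu$. On the other hand, $(1-v^2)/2<-3.85$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:truthful}]
We drop the tildes. For predictable $c_t\in\{0,1\}$, let
\[
M_t(v)=\sum_{i\le t}c_i(x_i-p_i)\ind{p_i\le v},\qquad A_t=\sum_{i\le t}c_ip_i(1-p_i).
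\]
Let $\|\cdot\|$ be the $L^2$ norm for the equal mixture of Lebesgue measure on $[0,1]$ and the point mass at $1$. As in~\cite{HHW25}, we decompose a Lipschitz test into thresholds: $f(p)=f(1)-\int_0^1f'(v)\ind{p\le v}\,dv$. This shows that the $\smCE$ of the steps with $c_t=1$ is at most
\[
|M_T(1)|+\int_0^1|M_T(v)|\,dv\le2\|M_T\|.
\]
The process $(M_t)$ is a martingale in a Hilbert space, so $\E\|M_\tau\|^2\le\E[A_\tau]$ for every stopping time $\tau\le T$. Taking $c_t\equiv1$ gives $\E[\smCE^2]\le4\E[\Var_T]\le T$.

Since $(A_t)$ is predictable, we may stop just before it exceeds a given $a>0$. Markov's inequality then gives
\[
\Pr[\|M_T\|^2>a]\le\frac{\E\min\{A_T,a\}}a+\Pr[A_T>a].
\]
Integrating against $da/(2\sqrt a)$ yields Lenglart's bound $\E\|M_T\|\le3\,\E\sqrt{A_T}$.

Now fix the subsample, and split it according to whether $\Var_t\le1$, which is a predictable event. The steps with $\Var_t\le1$ contribute at most the sum of their values $|x_t-p_t|$, whose expectation is at most $2\,\E\min\{\Var_T,1\}$. For the other steps, $A_T\le\Var_T\ind{\Var_T>1}$, so they contribute at most $6\,\E[\sqrt{\Var_T}\ind{\Var_T>1}]$. The total is at most $8\,\E[\gamma(\Var_T)]$. Averaging over the subsample completes the proof.
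\end{proof}

\end{document}
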